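\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\col}{\operatorname{col}}

\begin{document}
\title{The Least Order of Linear Models That Are $(T_e,\gamma,\delta)$-Similar to Polynomial Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far a driving input can go in making a linear model $(T_e,\gamma,\delta)$-similar to a polynomial system with additive inputs and one linear output. A model is measured by the growth of its similarity constants with the horizon $T_e$. Consider $n$-state systems of degree at most $d$, with $d\ge3$ fixed and odd, that are nonexpansive in a constant metric and strictly dissipate the corresponding energy. We show that the driven linearization achieves growth $O(T_e)$. For growth $O(T_e^\alpha)$ with $0\le\alpha<1$, the least order is $(1+O(1/n))\,n^\ell/\ell!$ in the worst case, where $\ell=\lceil(d-1)(1-\alpha/2)\rceil$. For cubic systems we find this order exactly. Both assumptions matter. If strict dissipation, at least quadratic at infinity, is the only assumption, then bounded constants for cubic systems need worst-case order $2^{\Theta(n^2)}$. If nonexpansiveness is the only assumption, there is a four-state cubic system for which no linear model has a smaller growth rate than the zero model. Finally, for the open-loop two-state Moore--Greitzer model, the constants of the driven linearization grow linearly in $T_e$, and the least order that keeps them bounded is four.
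\end{abstract}

\section{Introduction}\label{sec:intro}

Approximate simulation allows a complicated system to be replaced by a simpler one with a guaranteed output error \cite{girard}. Pirastehzad, van der Schaft and Besselink \cite{pirastehzad} developed an $\mathcal L_2$ version for stable linear systems, called $(\gamma,\delta)$-similarity. In it, the second system may use an auxiliary signal to follow the first, and the energy of that signal is charged together with the output error.

Bajaj, Madabushi, Tucker and Gupta \cite{bajaj} extended this notion to nonlinear systems on a horizon $T_e$ and gave a sufficient condition in the form of a linear matrix inequality (LMI). One of their applications is \emph{model enhancement}, in which a linearized or reduced model receives a driving input that makes it similar to the nonlinear system. They illustrate it on the linearized Moore--Greitzer model and suggest treating the matrices of the model as design variables \cite[Sec.~V-B]{bajaj}. This raises the question of how much a better design can gain, and at what order.

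For linear models, related questions arise in Koopman theory. There are obstructions to exact linear embeddings \cite{liu,shang}, structural errors of linear models with inputs \cite{heeg}, and entropy bounds on the dimension needed by dynamic mode decomposition \cite{hauser}. On the positive side, there are error bounds for Carleman truncations \cite{carleman,forets} and a simulation preorder for lifted models \cite{aspeel}. These results do not answer our question. A driven model is corrected continuously, possibly with knowledge of the future, and its state need not be a function of the state of the system. We know of no earlier matching bounds on the order of such models for nonlinear systems.

In this work, we consider polynomial systems with additive inputs and one linear output. For the systems we treat, even the zero model is similar on each finite horizon if the constants are large enough. We therefore study the best constant $\Gamma(T)$ of a fixed model as the horizon $T$ grows. Our main class consists of the $n$-state systems of degree at most $d$, with $d\geq 3$ odd, that satisfy the necessary condition of \cite[Sec.~III]{bajaj} with a constant metric and strictly dissipate the corresponding energy. For $n\ge3$, Theorem~\ref{thm:main} gives the following worst-case values.
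\begin{center}
\begin{tabular}{l|l}
Required growth $\Gamma(T)=O(T^\alpha)$ & Least order of a linear model\\ \hline
$\alpha\ge2$ & $0$\\
$1\le\alpha<2$ & $n$\\
$0\le\alpha<1$, $d$ fixed & $(1+O(1/n))\,n^\ell/\ell!$, \ $\ell=\lceil(d-1)(1-\alpha/2)\rceil$\\
$0\le\alpha<1$, $d=3$ & $2\nu^2+2\nu+1$, \ $\nu=\lfloor(n-1)/2\rfloor$
\end{tabular}
\end{center}
The enhanced linearization proposed in \cite{bajaj} attains the second row. In the worst case, no linear model improves its growth rate until the order reaches a constant multiple of $n^{(d+1)/2}$. Theorems~\ref{thm:exp} and~\ref{thm:none} show what happens when either assumption on the class is removed. Theorem~\ref{thm:MG} gives the growth rate of every minimal linear model of the open-loop Moore--Greitzer system. All our lower bounds allow anticipative driving inputs of any dimension, and all our upper bounds use smooth state feedback.

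Two ingredients are classical. Our high-order models have the poles of a Carleman truncation \cite{carleman}. The idea that a linear model must contain the harmonics created by a nonlinearity is the internal model principle of nonlinear output regulation \cite{huang,byrnes}. What we add are the global $\mathcal L_2$ estimates with their dependence on the horizon, and the systems that show these estimates and orders to be optimal.

Section~\ref{sec:def} defines the problem. Section~\ref{sec:cond} relates $\Gamma$ to the poles of the model, and Section~\ref{sec:order} derives the bounds on the order. Section~\ref{sec:MG} treats the Moore--Greitzer model, and Section~\ref{sec:concl} concludes.

\paragraph*{Notation} We write $|x|$ for the Euclidean norm, $\|x\|_t^2=\int_0^t|x(s)|^2ds$, and $|m|_1=\sum_j|m_j|$. The Jacobian of $f$ is $f'$, the Lie derivative along $f$ is $L_f$, and $D=d/dt$. We identify $\mathbb C^\nu$ with $\R^{2\nu}$, and put $\partial_\omega=\sum_j\omega_j\,\partial/\partial\theta_j$. The positive constants $c,C$ may depend on the two systems, but not on time, the horizon, the amplitude $\eps$, the signals or the initial states. We write $a\asymp b$ if $cb\le a\le Cb$. The symbol $O(|x|^j)$ refers to $x\to0$.

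\section{$(T_e,\gamma,\delta)$-Similarity for Linear Models}\label{sec:def}

We first fix the systems and recall the notion of similarity. We then define the quantity to be estimated.

\subsection{System Model}

The nonlinear system and its \emph{linear model} are
\begin{equation}\label{eq:systems}
\Sigma_1:\begin{cases}\dot x=f(x)+Bw_1,\\ y_1=h(x),\end{cases}
\qquad
\Sigma_2:\begin{cases}\dot x_2=A_2x_2+B_2w_2+E_du_d,\\ y_2=C_2x_2.\end{cases}
\end{equation}
Here $x\in\R^n$, $f$ is polynomial with $f(0)=0$, and $h:\R^n\to\R$ is linear. The signal $w_i=\col(u_i,d_i)$ collects the input and the disturbance of $\Sigma_i$, and $w=\col(w_1,w_2)$. The driving input $u_d$ has any finite dimension. Signals are square integrable on bounded intervals. We assume that solutions of $\Sigma_1$ exist for all $t\ge0$, which will be verified for each class below. We put
\[
A=f'(0),\qquad P(x)=-x^\top f(x),\qquad p(s)=\det(sI-A_2).
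\]
The \emph{order} of $\Sigma_2$ is $r=\dim x_2$. The case $r=0$ is the \emph{zero model}, with $y_2=0$ and $p=1$. The model is \emph{minimal} if $(A_2,E_d)$ is controllable and $(C_2,A_2)$ is observable. Every monic real $p$ belongs to a minimal model, namely $p(D)y_2=u_d$.

\subsection{A Refresher on $(T_e,\gamma,\delta)$-Similarity}

\begin{definition}[{\cite[Def.~3]{bajaj}}]\label{def:sim}
Let $0<T_e\le\infty$ and $\gamma,\delta>0$. The model $\Sigma_2$ is $(T_e,\gamma,\delta)$-similar to $\Sigma_1$ if there are $\mu,\eta>0$ and a continuous $b\ge0$ with $b(0,0)=0$ that have the following property. For all initial states and every $w$, some $u_d$ satisfies, for all $0<t<T_e$,
\begin{equation}\label{eq:sim}
\|y_1-y_2\|_t^2+\eta\|u_d\|_t^2\le\gamma\|u_1-u_2\|_t^2+\delta\|\col(u_1,u_2)\|_t^2+\mu\|\col(d_1,d_2)\|_t^2+b(x(0),x_2(0)).
\end{equation}
\end{definition}

The normalization in \cite{bajaj} is $b(x,x)=0$. Our two state spaces generally differ, so we keep only $b(0,0)=0$. The lower bounds hold under either normalization.

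\subsection{The Similarity Constant}

\begin{definition}\label{def:Gamma}
For $0<T\le\infty$, let $\Gamma(T)$ be the infimum of all $\kappa>0$ for which Definition~\ref{def:sim} holds with $T_e=T$ and with \eqref{eq:sim} replaced by
\begin{equation}\label{eq:Gamma}
\|y_1-y_2\|_t^2+\|u_d\|_t^2\le\kappa\|w\|_t^2+b(x(0),x_2(0)).
\end{equation}
\end{definition}

Any constants that satisfy \eqref{eq:sim} obey
\[
\frac{\max\{2\gamma+\delta,\mu\}}{\min\{1,\eta\}}\ge\Gamma(T_e).
\]
Conversely, \eqref{eq:sim} holds with $\eta=1$, any $\gamma>0$ and any $\delta=\mu>\Gamma(T_e)$. In particular, $\Sigma_2$ is similar to $\Sigma_1$ on the infinite horizon exactly when $\Gamma(\infty)<\infty$.

\section{Necessary Conditions and Sufficient Conditions}\label{sec:cond}

In this section, we bound $\Gamma$ from below and from above in terms of the polynomial $p$.

\subsection{Poles That the Model Must Have}

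Fix a smooth $\chi\ge0$ with compact support in $(1/2,1)$ and $\int\chi=1$. The next lemma eliminates the driving input, however it is chosen.

\begin{lemma}\label{lem:test}
Fix $\lambda\in\R$, let $T\ge1$, and put $\varphi(t)=\chi(t/T)e^{-\ii\lambda t}$. For every $w_1$, the response of $\Sigma_1$ from $x(0)=0$ satisfies
\begin{equation}\label{eq:test}
\Big|\int_0^Ty_1\,p(-D)\varphi\,dt\Big|^2\le C\,T\,\Gamma(T)\,\|w_1\|_T^2 .
\end{equation}
\end{lemma}
\begin{proof}
Take $x_2(0)=0$, $w_2=0$, $\kappa>\Gamma(T)$, and a driving input that satisfies \eqref{eq:Gamma}. With $q(s)=C_2\operatorname{adj}(sI-A_2)E_d$, we have $p(D)y_2=q(D)u_d$ in the sense of distributions. Hence
\[
\int y_1\,p(-D)\varphi=\int(y_1-y_2)\,p(-D)\varphi+\int\big(q(-D)\varphi\big)u_d .
\]
The function $\varphi$ and each of its derivatives have $\mathcal L_2$ norm $O(\sqrt T)$. Apply the Cauchy--Schwarz inequality and \eqref{eq:Gamma}, and let $\kappa\downarrow\Gamma(T)$.
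\end{proof}

We apply this to oscillations of amplitude $\eps$ that an input of size $\eps^k$ can sustain.

\begin{theorem}\label{thm:nec}
Let $(A,B)$ be stabilizable, let $1\le j<k$, and let $\omega\in\R^\nu$ have rationally independent entries. Let $X(\eps,\theta)\in\R^n$ be a trigonometric polynomial of fixed degree in $\theta\in\R^\nu$, whose coefficients are smooth in $\eps\in[0,\eps_0]$ and vanish at $\eps=0$. Suppose that, uniformly in $\theta$,
\begin{equation}\label{eq:defect}
\partial_\omega X-f(X)=O(\eps^k).
\end{equation}
Suppose also that, for some $m\in\mathbb Z^\nu$ and all small $\eps$, the coefficient of $e^{\ii m\cdot\theta}$ in $h(X)$ has modulus at least $c\eps^j$. Then every linear model with $p(\ii m\cdot\omega)\ne0$ satisfies, for all large $T$,
\[
\Gamma(T)\ge c\,T^{2(k-j)/(k-1)} .
\]
\end{theorem}
\begin{proof}
Put $\eps=T^{-1/(k-1)}$ and $\xi(t)=X(\eps\min\{1,2t/T\},\omega t)$. Then $\xi(0)=0$, $\xi=O(\eps)$, and
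\[
\dot\xi-f(\xi)=O(\eps^k+\eps/T)=O(\eps^k).
\]
Choose $F$ with $A+BF$ Hurwitz. Start from $x(0)=0$ and apply $w_1=Fe$, where $e=x-\xi$. As long as $|e|\le\eps$,
\[
\dot e=(A+BF)e+O(\eps|e|)+O(\eps^k),\qquad e(0)=0 .
\]
For small $\eps$, a quadratic Lyapunov function of $A+BF$ absorbs the second term and gives $e=O(\eps^k)$. Since $k>1$, the condition $|e|\le\eps$ is never violated. Thus $\|w_1\|_T^2=O(T\eps^{2k})$, and $y_1=h(X(\eps,\omega t))+O(\eps^k)$ on $[T/2,T]$.

Use Lemma~\ref{lem:test} with $\lambda=m\cdot\omega$. For real $\lambda'$,
\[
\int e^{\ii\lambda't}p(-D)\varphi\,dt=p(\ii\lambda')\int\chi(t/T)e^{\ii(\lambda'-\lambda)t}dt .
\]
This equals $Tp(\ii\lambda)$ if $\lambda'=\lambda$, and otherwise decays faster than every power of $T$. The finitely many frequencies of $h(X(\eps,\omega t))$ are distinct, by rational independence. The integral in \eqref{eq:test} therefore has modulus at least $cT\eps^j-CT\eps^k\ge cT\eps^j/2$. It follows that $\Gamma(T)\ge c\eps^{2j-2k}$.
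\end{proof}

\subsection{Poles That Suffice}

For a function $R$ on the unit ball, define
\[
\langle R\rangle(x)=\begin{cases}|R(x)|,&|x|<1,\\ 1+|h(x)|,&|x|\ge1,\end{cases}
\qquad\text{and put}\qquad \rho_j=\langle|x|^j\rangle .
\]
Fix a smooth, compactly supported $\vartheta:\R^n\to[0,1]$ that equals $1$ on the unit ball.

\begin{lemma}\label{lem:feedback}
Let $(A_2,E_d)$ be stabilizable. Let $Z:\R^n\to\R^r$ be smooth with $Z(0)=0$ and $C_2Z=h$, and put $R=L_fZ-A_2Z$. Then a smooth feedback of $(x,x_2)$ achieves, for all $t>0$,
\begin{equation}\label{eq:upper}
\|y_1-y_2\|_t^2+\|u_d\|_t^2\le C\big(\|w\|_t^2+\|\langle R\rangle(x)\|_t^2+|x(0)|^2+|x_2(0)|^2\big).
\end{equation}
\end{lemma}
\begin{proof}
Put $e=x_2-(\vartheta Z)(x)$. Since $\vartheta Z$ has compact support and equals $Z$ on the unit ball,
\begin{equation}\label{eq:error}
\dot e=A_2e+E_du_d+O\big(|w|+\langle R\rangle(x)\big),\qquad
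y_2-y_1=C_2e-(1-\vartheta(x))h(x).
\end{equation}
The last term is bounded in modulus by $\langle R\rangle(x)$. Take $u_d=Fe$ with $A_2+E_dF$ Hurwitz, and use the finite $\mathcal L_2$ gain of the resulting linear system.
\end{proof}

If $(C_2,A_2)$ is also detectable, an observer-based controller for \eqref{eq:error} gives the same estimate. The driving input is then a linear dynamic feedback of $y_1-y_2$ and does not use the state of $\Sigma_1$.

\begin{theorem}\label{thm:suff}
Let $\Sigma_2$ be minimal. Suppose that $q(L_f)p(L_f)h=O(|x|^j)$ for some monic Hurwitz polynomial $q$, where $q=1$ is allowed. Then a smooth feedback achieves \eqref{eq:upper} with $\rho_j$ in place of $\langle R\rangle$.
\end{theorem}
\begin{proof}
Put $g=p(L_f)h$. By observability, we may assume that $A_2$ is the companion matrix of $p$ and that $C_2$ selects the first coordinate. For $Z=\col(h,L_fh,\dots,L_f^{r-1}h)$ we get $R=\col(0,\dots,0,g)$. So \eqref{eq:upper} holds with $\langle g\rangle$. This is also true for $r=0$, where $g=h$. If $q=1$, we are done.

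Otherwise, let $A_q$ be the companion matrix of $q$ and put $\zeta=\vartheta\col(g,L_fg,\dots,L_f^{\deg q-1}g)$. Along trajectories, $\dot\zeta=A_q\zeta+O(|w_1|+\rho_j(x))$. Since $A_q$ is Hurwitz,
\[
\|\zeta\|_t\le C\big(\|w_1\|_t+\|\rho_j(x)\|_t+|x(0)|\big).
\]
The claim follows from $\langle g\rangle\le|\zeta|+\rho_j$.
\end{proof}

It remains to estimate $\rho_j$ along trajectories.

\begin{lemma}\label{lem:energy}
Let $T\ge1$, $0<t\le T$, and $\mathcal E=\|w_1\|_t^2+|x(0)|^2$.
\begin{enumerate}
\item[(a)] If $P\ge0$, then solutions exist for all time, $\|x\|_t^2\le CT^2\mathcal E$, and $\int_0^tP(x)\le CT\mathcal E$.
\item[(b)] If, for an integer $k\ge2$,
\begin{equation}\label{eq:diss}
P(x)\ge c\min\{|x|^{k+1},|x|^2\}\quad\text{for all }x,
\end{equation}
then $\|\rho_j(x)\|_t^2\le CT^{2(k-j)/(k-1)}\mathcal E$ for $1\le j\le k$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\frac12D|x|^2=-P(x)+x^\top Bw_1$. If $P\ge0$, this gives $|x(t)|\le|x(0)|+C\sqrt t\,\|w_1\|_t$, and hence the first two claims of (a). Integration gives $\int_0^tP\le\frac12|x(0)|^2+C\|x\|_t\|w_1\|_t$, and hence the third.

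For (b), put $g_j=\min\{|x|^j,|x|\}$, so that $\rho_j\le Cg_j$. The function $V=\int_0^{|x|}\min\{s^k,s\}\,ds$ satisfies
\[
\dot V\le-cg_k^2+Cg_k|w_1|\le-\tfrac c2g_k^2+C|w_1|^2 .
\]
Thus $\|g_k\|_t^2\le C\mathcal E$. Now $g_j=|x|^\beta g_k^{1-\beta}$ with $\beta=(k-j)/(k-1)$. H\"older's inequality and (a) finish the proof.
\end{proof}

\begin{proposition}\label{prop:carleman}
Assume \eqref{eq:diss}, and let $0\le\ell\le k-1$ be an integer. Some minimal model of order $\binom{n+\ell}{\ell}-1$ has $\Gamma(T)=O(T^{2(k-1-\ell)/(k-1)})$. For $\ell=k-1$, it has $\Gamma(\infty)<\infty$.
\end{proposition}
\begin{proof}
Let $\mathcal J_\ell$ be the space of polynomials that vanish at $0$, modulo terms of degree greater than $\ell$. Its dimension is $\binom{n+\ell}{\ell}-1$. Since $f(0)=0$, the operator $L_f$ acts on $\mathcal J_\ell$. Let $p$ be its characteristic polynomial. By the Cayley--Hamilton theorem, $p(L_f)h=O(|x|^{\ell+1})$. Apply Theorem~\ref{thm:suff} and Lemma~\ref{lem:energy}(b) with $j=\ell+1$. When $j=k$, neither the feedback nor the constants depend on $T$.
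\end{proof}

\section{The Least Order of a Linear Model}\label{sec:order}

\subsection{Contractive Polynomial Systems}

Let $\mathcal C(n,d)$ be the class of systems $\Sigma_1$ with $n$ states and $\deg f\le d$ such that
\begin{align}
f'(x)+f'(x)^\top&\preceq0\quad\text{for all }x,\label{eq:nonexp}\\
P(x)&>0\quad\text{for all }x\ne0.\label{eq:strict}
\end{align}
Up to a linear change of coordinates, \eqref{eq:nonexp} is the necessary condition for LMI feasibility in \cite[Sec.~III]{bajaj} with a constant metric. Condition \eqref{eq:strict} says that the corresponding energy strictly decreases. We begin with two consequences of these assumptions.

\begin{lemma}\label{lem:monotone}
Every system in $\mathcal C(n,d)$ satisfies \eqref{eq:diss} with $k=d$. Moreover,
\begin{equation}\label{eq:residual}
|f(x)-Ax|^2\le CP(x)\quad\text{for }|x|\le1 .
\end{equation}
\end{lemma}
\begin{proof}
For a unit vector $v$, the polynomial $\pi(s)=-v^\top f'(sv)v=\sum_{i<d}\pi_is^i$ is nonnegative by \eqref{eq:nonexp}. All norms on polynomials of degree less than $d$ are equivalent. Hence, for $t>0$,
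\[
P(tv)=t^2\int_0^1\pi(ts)\,ds\asymp t^2\sum_{i<d}|\pi_i|t^i ,
\]
with constants that depend only on $d$. This gives $P(tv)\ge c\min\{t^{d+1},t^2\}P(v)$. By \eqref{eq:strict}, $P$ has a positive minimum on the unit sphere, and \eqref{eq:diss} follows.

Keeping only the term $i=0$ gives $P(x)\ge-c\,x^\top Ax$. Since $A+A^\top\preceq0$, we obtain
\begin{equation}\label{eq:sym}
|(A+A^\top)x|^2\le CP(x).
\end{equation}
Next, \eqref{eq:nonexp} implies $(x-v)^\top(f(x)-f(v))\le0$ for all $x,v$. Substituting $f(v)=Av+O(|v|^2)$ yields, for $|x|,|v|\le1$,
\[
-v^\top\big(f(x)+A^\top x\big)\le P(x)+C|v|^2 .
\]
Take $v=-(f(x)+A^\top x)/(2C)$, after enlarging $C$ so that $|v|\le1$. Then $|f(x)+A^\top x|^2\le4CP(x)$. Together with \eqref{eq:sym}, this proves \eqref{eq:residual}.
\end{proof}

For $\alpha\ge0$, let $N(n,d,\alpha)$ be the least integer such that every system in $\mathcal C(n,d)$ has a linear model of at most that order with $\Gamma(T)=O(T^\alpha)$ as $T\to\infty$. We can now state the main result.

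\begin{theorem}\label{thm:main}
Let $n\ge3$, let $d\ge3$ be odd, and put $\nu=\lfloor(n-1)/2\rfloor$.
\begin{enumerate}
\item[(i)] If $\alpha\ge2$, then $N(n,d,\alpha)=0$.
\item[(ii)] If $1\le\alpha<2$, then $N(n,d,\alpha)=n$. The linearization at the origin, with any $E_d$ that makes $(A,E_d)$ stabilizable, has $\Gamma(T)=O(T)$.
\item[(iii)] If $0\le\alpha<1$ and $\ell=\lceil(d-1)(1-\alpha/2)\rceil$, then
\[
2^\ell\binom{\nu}{\ell}\le N(n,d,\alpha)\le\binom{n+\ell}{\ell}-1 .
\]
For fixed $d$, both bounds are $(1+O(1/n))\,n^\ell/\ell!$.
\item[(iv)] If $0\le\alpha<1$, then $N(n,3,\alpha)=2\nu^2+2\nu+1$.
\end{enumerate}
The lower bounds hold for systems with a single input. For $\alpha=0$, the models in the upper bounds have $\Gamma(\infty)<\infty$.
\end{theorem}
\begin{proof}
\emph{Upper bounds in (i)--(iii).} By Lemma~\ref{lem:monotone}, Proposition~\ref{prop:carleman} applies with $k=d$. The choice $\ell=0$ gives (i). In (iii), $\ell$ is the least integer with $2(d-1-\ell)/(d-1)\le\alpha$, which gives the upper bound there. For (ii), apply Lemma~\ref{lem:feedback} with $A_2=A$ and $Z(x)=x$. Then $\langle R\rangle^2\le CP$, by \eqref{eq:residual} inside the unit ball and by \eqref{eq:diss} outside it. Lemma~\ref{lem:energy}(a) gives $\Gamma(T)=O(T)$.

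\emph{Lower bound in (ii).} Let $S$ be block diagonal, with $\lfloor n/2\rfloor$ rotation generators of rationally independent frequencies $\omega_j>0$, and one zero block if $n$ is odd. Let $v$ be the sum of the first basis vectors of the blocks. The system
\[
\dot x=Sx-|x|^{d-1}x+vw_1,\qquad y_1=v^\top x,
\]
lies in $\mathcal C(n,d)$, and $(S,v)$ is controllable. Take $X=\eps(e^{\ii\theta_1},\dots,e^{\ii\theta_{\lfloor n/2\rfloor}})$, with a last entry $\eps$ appended if $n$ is odd. Theorem~\ref{thm:nec} applies with $k=d$ and $j=1$. It gives $\Gamma(T)\ge cT^2$ unless all $n$ eigenvalues of $S$ are roots of $p$.

\emph{Lower bounds in (iii) and (iv).} Since $0\le\alpha<1$ and $d$ is odd, we have $(d+1)/2\le\ell\le d-1$. For $a\in\mathbb C^\nu$, put
\begin{equation}\label{eq:Lambda}
\Lambda(a)=\nu^{-1/2}\sum_j\operatorname{Re}a_j,\qquad \tau(\theta)=\nu^{-1}\sum_j\cos\theta_j .
\end{equation}
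With $x=(a,z)\in\mathbb C^\nu\times\R$, rationally independent $\omega_j>0$, and a real scalar $w_1$, consider
\begin{equation}\label{eq:example}
\dot a_j=\ii\omega_ja_j-|x|^{d-1}a_j+w_1,\qquad
\dot z=-z-|x|^{d-1}z+\tfrac1\ell\Lambda(a)^\ell,\qquad
y_1=z+\Lambda(a).
\end{equation}
If $n$ is even, append one decoupled stable linear state. The quadratic form of the Jacobian of \eqref{eq:example}, evaluated at $(\Delta a,\Delta z)$, is at most
\[
-|x|^{d-1}|\Delta a|^2-(1+|x|^{d-1})|\Delta z|^2+|x|^{\ell-1}|\Delta a||\Delta z| .
\]
Since $d-1\le2\ell-2\le2d-2$, we have $|x|^{2\ell-2}\le|x|^{d-1}(1+|x|^{d-1})$. The form is therefore negative definite for $x\ne0$, which gives \eqref{eq:nonexp} and \eqref{eq:strict}. The linearization is stabilizable, because its $a$-block is controllable and the rest is Hurwitz.

Write $\tau^\ell/\ell=\sum_mq_me^{\ii m\cdot\theta}$, and define $X$ by
\[
a_j=\eps\nu^{-1/2}e^{\ii\theta_j},\qquad z=\eps^\ell\sum_m\frac{q_m}{1+\ii m\cdot\omega}e^{\ii m\cdot\theta}.
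\]
The left side of \eqref{eq:defect} equals $|X|^{d-1}X$, so \eqref{eq:defect} holds with $k=d$. We have $q_m>0$ whenever $|m|_1\le\ell$ and $|m|_1\equiv\ell\pmod2$. For these $m$, and also for $|m|_1=1$, the coefficient of $e^{\ii m\cdot\theta}$ in $h(X)$ has modulus at least $c\eps^\ell$. If $p(\ii m\cdot\omega)\neq0$ for one such $m$, Theorem~\ref{thm:nec} gives
\begin{equation}\label{eq:lower}
\Gamma(T)\ge cT^{2(d-\ell)/(d-1)} .
\end{equation}
This exponent exceeds $\alpha$, by the minimality of $\ell$. So all these distinct numbers $\ii m\cdot\omega$ are roots of $p$. The vectors with $\ell$ entries $\pm1$ and all others zero give $2^\ell\binom\nu\ell$ roots. If $d=3$, then $\ell=2$ and every $m$ with $|m|_1\le2$ occurs. There are $2\nu^2+2\nu+1$ such vectors.

\emph{Upper bound in (iv).} If $Av=\ii\lambda v$ with $\lambda$ real, then $v^*(A+A^\top)v=0$. By \eqref{eq:nonexp}, $A^\top v=-\ii\lambda v$. Hence there are orthogonal coordinates $x=(a,z)$ in which $A=\operatorname{diag}(S,A_s)$, with $S$ skew-symmetric and $A_s$ Hurwitz.

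For $v$ in the $a$-space, the function $x\mapsto v^\top f'(x)v$ attains its maximum $0$ at $x=0$, so its derivative vanishes there. On the $a$-space, the trilinear form $(u,v,x)\mapsto u^\top f''(0)[v,x]$ is thus antisymmetric in $(u,v)$ and symmetric in $(v,x)$. Such a form is zero. Therefore the equation for $\dot a$ contains no monomial $a_ia_j$.

If $\dim a=n$, then $f=Sx+O(|x|^3)$. In this case $p(s)=\det(sI-S)$ satisfies $p(L_f)h=O(|x|^3)$, and its degree is $n\le2\nu^2+2\nu+1$.

If $\dim a<n$, then $S$ has at most $\nu$ positive frequencies $\omega_j$. Consider the $L_f$-invariant subspaces
\[
\mathcal V=\operatorname{span}\{a_iz_j,\ z_iz_j\}\ \subset\ \mathcal W=\mathcal V+\operatorname{span}\{a_i,\ a_ia_j\}\ \subset\ \mathcal J_2 .
\]
On $\mathcal V$ and on $\mathcal J_2/\mathcal W$, the operator $L_f$ is Hurwitz. Let $q$ be the product of these two characteristic polynomials. On $\mathcal W/\mathcal V$, it acts as differentiation along $\dot a=Sa$, because $\dot a$ contains no $a_ia_j$. This action is diagonalizable over $\mathbb C$, with eigenvalues among the numbers $\ii m\cdot\omega$, $|m|_1\le2$. Its minimal polynomial $p$ has degree at most $2\nu^2+2\nu+1$, and $q(L_f)p(L_f)=0$ on $\mathcal J_2$.

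In both cases, Theorem~\ref{thm:suff} and Lemma~\ref{lem:energy}(b), with $j=k=3$, give $\Gamma(\infty)<\infty$.
\end{proof}

For $\ell=(d+1)/2$, the exponent in \eqref{eq:lower} is $1$. On system \eqref{eq:example}, no model of order below $2^\ell\binom\nu\ell$ then has a smaller growth rate than the linearization. Part (iii) also shows that, for fixed $d$ and $n\to\infty$, no design saves a fixed fraction of the Carleman order in the worst case.

\begin{remark}
The bound \eqref{eq:lower} persists if the model is redesigned for each $T$, provided that its matrices stay bounded and its order stays below the number of frequencies used above. Indeed, compactness gives $\max_m|p(\ii m\cdot\omega)|\ge c$, and the constants in Lemma~\ref{lem:test} and Theorem~\ref{thm:nec} are uniform. Some normalization is needed here, since enlarging $E_d$ makes the driving input cheaper.

The bound also persists if $-x/T$ is added to $f$, because this contributes only $O(\eps/T)$ to the error equation in Theorem~\ref{thm:nec}. It therefore applies to exponentially contracting systems as well, with $T$ the reciprocal of the contraction rate.
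\end{remark}

\subsection{Removing Nonexpansiveness}

Without \eqref{eq:nonexp}, the order needed for cubic systems rises from about $n^2/2$ to $2^{\Theta(n^2)}$.

\begin{theorem}\label{thm:exp}
Consider the systems $\Sigma_1$ with $n$ states and $\deg f\le3$ that satisfy \eqref{eq:strict} and $\liminf_{|x|\to\infty}P(x)/|x|^2>0$. Each has a linear model of order at most $3^{n^2}$ with $\Gamma(\infty)<\infty$. For each $n\ge5$, there is such a system with a single input for which every linear model with $\sup_{T<\infty}\Gamma(T)<\infty$ has order at least $2^{n^2/8-O(n\log n)}$.
\end{theorem}
\begin{proof}
Gwo\'zdziewicz \cite{gwozdziewicz} proved that a real polynomial $P$ in $n$ variables with an isolated zero at the origin satisfies $|P(x)|\ge c|x|^{(\deg P-1)^n+1}$ near the origin. Here $\deg P\le4$, so \eqref{eq:diss} holds with $k=3^n$. Proposition~\ref{prop:carleman} gives a model of order less than $\binom{n+k-1}{n}\le k^n=3^{n^2}$.

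For the lower bound we use repeated squaring, the usual source of large \L ojasiewicz exponents (see \cite{kollar}), to make the damping very weak. One further state generates the harmonics. Put $\nu=\lfloor n/4\rfloor$, $s=n-1-2\nu$ and $K=2^s$. The state is $(a,z,v)\in\mathbb C^\nu\times\R^s\times\R$. Write $z_0^2=|a|^2$, $e_i=z_i-z_{i-1}^2$ for $1\le i\le s$, and $e_{s+1}=-1$. With $\Lambda$ and $\tau$ as in \eqref{eq:Lambda}, consider the cubic system
\[
\dot a_j=(\ii\omega_j+e_1)a_j+w_1,\qquad
\dot z_i=-e_i+e_{i+1}z_i,\qquad
\dot v=-\big(1+|a|^2-\Lambda(a)\big)v+z_s,\qquad y_1=v .
\]
The frequencies $\omega_j>0$ are rationally independent and will be taken small. The linearization is stabilizable, as in \eqref{eq:example}. Since $1+|a|^2-\Lambda(a)\ge3/4$,
\[
P=\sum_{i=1}^se_i^2+z_s^2+\big(1+|a|^2-\Lambda(a)\big)v^2-z_sv\ \ge\ \sum_{i=1}^se_i^2+\tfrac12z_s^2+\tfrac14v^2 .
\]
Use $z_{i-1}^2\le|z_i|+|e_i|$ for $i=s,\dots,1$. It shows that $P$ vanishes only at the origin and that $|x|\le C(1+\sqrt P)$. So the system belongs to the stated class.

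We construct $X$ satisfying \eqref{eq:defect} with $k=2K-1$. Put $a_j=\eps\nu^{-1/2}e^{\ii\theta_j}$, so that $|a|=\eps$ and $\Lambda(a)=\eps\tau$. The equations $\dot z=0$ read
\[
z_i(1-e_{i+1})=z_{i-1}^2,\qquad 1\le i\le s .
\]
Their Jacobian in $z$ at the origin is $\operatorname{diag}(1,\dots,1,2)$. They therefore have a smooth solution $z(\eps)$ with $z(0)=0$, and $z_i\asymp\eps^{2^i}$ by induction. The same equations say that $e_i=e_{i+1}z_i$. Hence
\[
e_1=-z_1z_2\cdots z_s=O(\eps^{2K-2}),
\]
and the error in the equation for $a$ is $O(\eps^{2K-1})$.

Next, define trigonometric polynomials by $v_{-1}=0$, $v_0=1$ and
\[
(1+\partial_\omega)v_i=\tau v_{i-1}-v_{i-2},\qquad\text{and put}\qquad v=z_s(\eps)\sum_{i=0}^{K-2}\eps^iv_i(\theta).
\]
Then $(1+\partial_\omega+\eps^2-\eps\tau)v=z_s(1+O(\eps^{K-1}))$. The error in the equation for $v$ is thus also $O(\eps^{2K-1})$.

The polynomial $v_i$ contains only indices $m$ with $|m|_1\le i$. For $|m|_1=i$, its coefficient at $m$ is continuous in $\omega$. At $\omega=0$ it equals the corresponding coefficient of $\tau^i$, which is positive. Fix $\omega$ so small that these coefficients are nonzero for all $i\le K-2$. For each $m$ with $|m|_1\le K-2$, the coefficient of $e^{\ii m\cdot\theta}$ in $v$ then has modulus $\asymp\eps^{K+|m|_1}$, and $K+|m|_1<k$.

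By Theorem~\ref{thm:nec}, a bounded $\Gamma$ forces $p(\ii m\cdot\omega)=0$ for all these $m$. Counting only those with nonnegative entries gives
\[
r\ge\binom{K-2+\nu}{\nu}\ge\Big(\frac{K-1}{\nu}\Big)^\nu=2^{n^2/8-O(n\log n)}.\qedhere
\]
\end{proof}

\subsection{Removing Strict Dissipation}

Without \eqref{eq:strict}, no finite order may suffice. The obstruction now comes from large signals. Let $a,w_1\in\mathbb C$ and $\phi,z\in\R$, and consider
\begin{equation}\label{eq:none}
\dot a=\ii a+\phi+w_1,\qquad\dot\phi=-\operatorname{Re}a-\phi-\phi^3,\qquad\dot z=-z+\phi^2,\qquad y_1=z .
\end{equation}

\begin{theorem}\label{thm:none}
The four-state cubic system \eqref{eq:none} satisfies \eqref{eq:nonexp}, and its origin is globally asymptotically stable and locally exponentially stable. The zero model has $\Gamma(T)=O(T)$. Every linear model, of any order, has $\Gamma(T)\ge cT$ for large $T$.
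\end{theorem}
\begin{proof}
The quadratic form of the Jacobian is $-(1+3\phi^2)(\Delta\phi)^2+2\phi\,\Delta\phi\,\Delta z-(\Delta z)^2\le0$. Also,
\[
P=\phi^2+\phi^4-z\phi^2+z^2\ge\phi^2+z^2/2 .
\]
LaSalle's principle gives global asymptotic stability. The characteristic polynomial of $A$ is $(s+1)(s^3+s^2+2s+1)$, which is Hurwitz. Since $y_1^2\le2P$, Lemma~\ref{lem:energy}(a) gives the bound for the zero model.

For the lower bound, start at the origin and choose $w_1=\dot a-\ii a-\phi$ so that $a(t)=T^{3/2}\min\{1,2t/T\}e^{\ii t}$. Put $\beta(t)=\min\{1,2t/T\}\cos t$, $\phi=\sqrt T\,v$ and $e=v^3+\beta$. Then
\[
\dot v=-Te-v .
\]
Since $|\beta|\le1$, we have $|v|\le1$. Hence $0\le z\le T$, $w_1=O(\sqrt T)$ and $\|w_1\|_T^2=O(T^2)$. Integrating
\[
D\big(v^4/4+\beta v\big)=-Te^2-ev+\dot\beta v
\]
gives $\|e\|_T=O(1)$. Moreover, $\big|v^2-|\beta|^{2/3}\big|\le|e|^{2/3}$. By H\"older's inequality,
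\begin{equation}\label{eq:slaved}
\int_{T/2}^T\big|v^2-|\cos t|^{2/3}\big|\,dt=O(T^{2/3}).
\end{equation}

The function $|\cos t|^{2/3}$ is not smooth, so infinitely many of its Fourier coefficients $c_\lambda$, $\lambda\in\mathbb Z$, are nonzero. Choose $\lambda$ with $c_\lambda\,p(\ii\lambda)\ne0$, and let $\varphi$ be as in Lemma~\ref{lem:test}. By \eqref{eq:slaved}, $\int\phi^2\varphi=T^2(c_\lambda+o(1))$. For each fixed polynomial $q$ we have $q(-D)\varphi=q(\ii\lambda)\varphi+O(1/T)$. Using $\phi^2=(1+D)z$ and $|z|\le T$, we obtain
\[
\int\phi^2\varphi=(1+\ii\lambda)\int z\varphi+O(T),\qquad
\int z\,p(-D)\varphi=p(\ii\lambda)\int z\varphi+O(T).
\]
The left side of \eqref{eq:test} is therefore at least $cT^4$, while the right side is at most $CT^3\Gamma(T)$.
\end{proof}

\section{Application to the Moore--Greitzer Model}\label{sec:MG}

We now return to the compressor model \cite{moore} in the open-loop form stated in \cite[Sec.~V-B]{bajaj}:
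\begin{equation}\label{eq:MG}
\dot\psi=\phi+u_1,\qquad\dot\phi=-\psi-\tfrac32\phi^2-\tfrac12\phi^3+d_1,\qquad y_1=\phi .
\end{equation}
This system satisfies neither \eqref{eq:nonexp} nor \eqref{eq:strict}. We first show that it nevertheless obeys an estimate like Lemma~\ref{lem:energy}(b) with $k=3$.

\begin{lemma}\label{lem:MG}
Solutions $x=(\psi,\phi)$ of \eqref{eq:MG} exist for all time. There is a continuous $b_1\ge0$ with $b_1(0)=0$ such that, for $j\in\{1,2,3\}$, $T\ge1$ and $t\le T$,
\[
\|\rho_j(x)\|_t^2\le CT^{3-j}\big(\|w_1\|_t^2+b_1(x(0))\big).
\]
\end{lemma}
\begin{proof}
We treat three regions of the state space.

\emph{Large states.} Define $\sigma(\psi)$ by $\sigma+\sigma^3/2=\psi$, so that $0<\sigma'\le1$. Put
\[
e=\phi+\sigma,\qquad M=(\phi^2+\sigma^2)^{1/2},\qquad V=11\int_0^\psi\sigma(s)\,ds+\tfrac12e^2 .
\]
Then $V$ is proper and $|\nabla V|\le CM$. We have $\sigma\phi=(e^2-M^2)/2$, $e(\phi^3+\sigma^3)\ge e^2M^2/2$, and
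\[
L_fe=-\tfrac12(\phi^3+\sigma^3)-\tfrac32\phi^2-\sigma+\sigma'\phi .
\]
Therefore
\[
L_fV\le\tfrac{11}2(e^2-M^2)-\tfrac14e^2M^2+\tfrac32|e|M^2+2|e|M\le-\tfrac12M^2+\tfrac18e^2(60-M^2),
\]
where we used $\frac32|e|\le\frac18e^2+\frac92$ and $2|e|M\le2e^2+\frac12M^2$. Hence $\dot V\le-M^2/4+C|w_1|^2$ for $M\ge8$. In particular, solutions exist for all time, and unforced solutions are bounded. Fix $V_*>\max_{M\le8}V$. Integrating the derivative of $\max\{V-V_*,0\}$ gives
\begin{equation}\label{eq:large}
\int_0^t(1+\phi^2)\mathbf 1_{\{V>V_*\}}\le C\big(\|w_1\|_t^2+V(x(0))\big).
\end{equation}

\emph{Small states.} The function $H=\exp(3\psi)\phi^2+\int_0^\psi2s\exp(3s)\,ds$ satisfies
\[
H=|x|^2+O(|x|^3),\qquad L_fH=-\exp(3\psi)\phi^4 .
\]
Since unforced solutions are bounded, LaSalle's principle shows that the origin is globally asymptotically stable. The quartic form $\phi^4-\frac38|x|^4$ has zero mean on circles about the origin. It is thus the derivative, along the linearized flow, of a quartic form $H_4$. Consequently,
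\[
L_f(H+H_4)=-\tfrac38|x|^4+O(|x|^5).
\]
Fix a small $\eps_0>0$, and let $\Omega$ be the component of $\{H+H_4<\eps_0^2\}$ that contains the origin. Put $\varrho=\sqrt{H+H_4}$ on $\Omega$ and $\varrho=\eps_0$ elsewhere. This function is Lipschitz, and $\varrho\asymp|x|$ on $\Omega$. Almost everywhere along trajectories,
\[
\dot\varrho\le(-c\varrho^3+C|w_1|)\mathbf 1_\Omega .
\]
Integrating this inequality gives $\varrho(x(t))\le\varrho(x(0))+C\sqrt t\,\|w_1\|_t$. Multiplying it by $\varrho^3$ gives $D\varrho^4\le-c\varrho^6\mathbf 1_\Omega+C|w_1|^2$. These prove the cases $j=1$ and $j=3$ of
\begin{equation}\label{eq:small}
\int_0^t|x|^{2j}\mathbf 1_\Omega\le CT^{3-j}\big(\|w_1\|_t^2+|x(0)|^2\big).
\end{equation}
The case $j=2$ follows by the Cauchy--Schwarz inequality.

\emph{Intermediate states.} By the converse Lyapunov theorem for a globally asymptotically stable equilibrium \cite[Thm.~4.17]{khalil}, there is a smooth, proper, positive definite $U$ with $L_fU<0$ away from the origin. The compact set $\mathcal K=\{V\le V_*\}\setminus\Omega$ lies in a region $\{U_1<U<U_2\}$ with $U_1>0$. In that region, $\dot U\le-c+C|w_1|^2$. Integrating the derivative of $\min\{\max\{U,U_1\},U_2\}-U_1$ gives
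\begin{equation}\label{eq:middle}
\int_0^t\mathbf 1_{\mathcal K}\le C\big(\|w_1\|_t^2+U(x(0))\big).
\end{equation}

Finally, $\rho_j^2\le2(1+\phi^2)$ everywhere, and $\rho_j=|x|^j$ on $\Omega$. Adding \eqref{eq:large}--\eqref{eq:middle} proves the claim with $b_1=V+U+|x|^2$.
\end{proof}

\begin{theorem}\label{thm:MG}
Every minimal linear model of \eqref{eq:MG} satisfies
\[
\begin{cases}
\Gamma(T)=\Theta(T^2),&\text{if }p(\ii)\ne0,\\
\Gamma(T)=\Theta(T),&\text{if }p(\ii)=0\text{ and }p(2\ii)\ne0,\\
\Gamma(\infty)<\infty,&\text{if }p(\ii)=p(2\ii)=0.
\end{cases}
\]
The lower bounds do not require minimality, and they hold even if $d_1$ is restricted to be zero. In particular, the linearization with any $E_d\ne0$ has $\Gamma(T)=\Theta(T)$. The least order with bounded constants is four, and it is attained by
\begin{equation}\label{eq:four}
(D^2+1)(D^2+4)\,y_2=u_d .
\end{equation}
\end{theorem}
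\begin{proof}
The linearization is controllable from $u_1$ alone. Substitution shows that
\[
\psi=\eps\cos\theta-\tfrac14\eps^2(3+\cos2\theta),\qquad\phi=-\eps\sin\theta+\tfrac12\eps^2\sin2\theta
\]
satisfies \eqref{eq:defect} with $\omega=1$ and $k=3$. Theorem~\ref{thm:nec}, with $m=j=1$ and with $m=j=2$, gives the two lower bounds.

For the upper bounds, $p(L_f)\phi=O(|x|)$ always holds, and $(L_f^2+1)\phi=O(|x|^2)$. The characteristic polynomial of $L_f$ on $\mathcal J_2$ is $s(s^2+1)(s^2+4)$. Since $\phi=L_f\psi$, it follows that
\[
(L_f^2+1)(L_f^2+4)\phi=O(|x|^3).
\]
The operator $L_f$ does not lower the order of vanishing at the origin. Thus $p(L_f)\phi=O(|x|^j)$, with $j=1,2,3$ in the three cases. Apply Theorem~\ref{thm:suff} and Lemma~\ref{lem:MG}.
\end{proof}

Theorem~\ref{thm:MG} is consistent with the finite-horizon simulations in \cite{bajaj}. It shows that no choice of driving input gives the linearization constants that are uniform in the horizon. One additional oscillator, at twice the natural frequency, removes this limitation.

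\begin{remark}
The LMI of \cite[Sec.~II-C]{bajaj} cannot certify \eqref{eq:four}. In the notation used there, it implies
\[
\begin{bmatrix}\mathcal W&B\\B^\top&Q\end{bmatrix}\succeq0 ,
\]
and at the origin the $\Sigma_1$-block of $\mathcal W$ is $-A_1W_{11}-W_{11}A_1^\top$. A left eigenvector of $A_1$ with an imaginary eigenvalue annihilates the quadratic form of this block. It must then annihilate the input matrix of $\Sigma_1$, which is impossible for \eqref{eq:MG}. The LMI is therefore not necessary for similarity, even when the driving input is a smooth state feedback.
\end{remark}

\section{Conclusion and Future Works}\label{sec:concl}

We studied the trade-off between the order of a driven linear model and the growth of its similarity constants, for polynomial systems with additive inputs and one linear output. For nonexpansive, strictly dissipative systems, we determined the worst-case order exactly in the cubic case, and up to a factor $1+O(1/n)$ for each fixed odd degree. In this class the enhanced linearization achieves linear growth, and a smaller rate can require order proportional to $n^{(d+1)/2}$. Outside the class, bounded constants for cubic systems can require order $2^{\Theta(n^2)}$ or be unattainable. For the open-loop Moore--Greitzer model, they require order exactly four.

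We have not determined the exact order for $d\ge5$ and $\alpha<1$, nor the constant in the exponent of Theorem~\ref{thm:exp}. Our lower bounds also rely on the linearity of the model. It would be useful to know how much order can be saved by a model that is nonlinear but of lower degree than the system.

\end{document}
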